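# How Many Variables Is a Forecast Window Worth? Sharp Bounds for Stable Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much more information a sensing plan can deliver about a verification path over a time window than about the best single linear combination of the state at the start of the window. The system is time-invariant and stable, has nondegenerate process noise, and starts from a positive definite covariance no larger than the stationary one. Suppose the path involves at most $p$ fixed linear combinations of the state, the stiffness is at most $\kappa$, and the normalized entropy production rate is at most $s$. Then the supremum of the information ratio over all state dimensions, windows and plans is within a factor of 12 of $p(1+\log\kappa)+p^{2/3}s^{1/3}$. The supremum is found exactly for reversible systems, and its leading constant is found as $s\to\infty$ for every fixed $p$ and $\kappa$. For lead times of at least one relaxation time, the largest attainable information itself obeys a cube-root law, uniformly in $\kappa$.

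## 1. Introduction

Informative forecasting plans measurements so as to reduce the uncertainty of some verification entity in the future. Choi and How [2] treated verification at a single instant. Choi [1] extended the method to a verification path over a time window, and showed that the window enters the calculation only through the covariance of the state conditioned on the path. A window can contain much more than an instant: in the tracking model of [1], a window of positions determines velocity and acceleration as well.

This raises the question of how large the effect can be. Can a window of one variable be worth a hundred pointwise variables, and what must the dynamics be like for that to happen? The obvious bound is the state dimension, which says little for a discretized field. The related exchange between spatial sensors and temporal histories has been studied through equality of information operators [3]. The aim here is a bound that depends on neither the dimension nor the window length.

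This paper answers the question for stable time-invariant systems with nondegenerate noise and a prior covariance no larger than the stationary one. The worth of a window grows at most logarithmically with the spread of the damping rates, and at most as the cube root of the entropy production rate. Both orders are attained. For a scalar variable and uniform damping at unit rate, the least entropy production needed for a window to be worth $D$ variables is asymptotic to $3\pi^2D^3$. Nonuniform damping lowers this constant by an explicit factor, which stays below two.

The problem reduces to bounding the trace-to-norm ratio of the solution of a Lyapunov equation with a low-rank right-hand side. The closest earlier results are the eigenvalue decay bounds for such solutions [4–7]. For reversible systems these already give the logarithmic order, with leading coefficient $(1+\log4)/\pi^2$ from [7]; the sharp coefficient is shown here to be $1/(2\pi)$. For irreversible systems, enclosing the numerical range cannot give better than a square root (Remark 1). Entropy production is known to constrain power spectra [8], and it has been studied alongside predictability in linear climate models [9]. The cube-root law and its sharp constant appear to be new.

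## 2. Problem Description

### 2.1 Continuous-Time Linear System Model

The state $X_t\in\mathbb R^n$, the measurement $Z_t$ and the verification variables $V_t$ satisfy
$$
\dot X_t=AX_t+W_t,\qquad Z_t=C(t)X_t+N_t,\qquad V_t=M_V(t)X_t .
$$
Here $W$ and $N$ are Gaussian white noises of intensities $Q$ and $I$, the initial state is $X_0\sim\mathcal N(0,P_0)$ with $P_0\succ0$, and the three are independent. A prime denotes transposition, $\|\cdot\|$ the spectral norm, and $|\cdot|$ the Euclidean or Frobenius norm.

Let $0<\tau\le T_i\le T_f$. A *sensing plan* is a bounded measurable $C$ on $[0,\tau]$, with any number of rows, that is not almost everywhere zero. Its measurement history is $\mathcal Z$. The *verification path* is $\mathcal V=\{V_t:t\in[T_i,T_f]\}$.

The *span* of the path is the dimension of the space spanned by the rows of all the matrices $M_V(t)$ in the window. A constant $M_V$ with $n_V$ rows has span at most $n_V$. The linearly interpolated paths of [1] have span at most $2n_V$.

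### 2.2 Windowed versus Pointwise Forecasting

Let $\mathcal I$ denote mutual information in nats.

**Definition 1.** The *window gain* is
$$
D=\sup_{\text{plans}}\ \frac{\mathcal I(\mathcal V;\mathcal Z)}{\max_{v\ne0}\mathcal I(v'X_{T_i};\mathcal Z)} .
$$

By Proposition 1 below, $D=\operatorname{rank}M_V(T_i)$ when $T_f=T_i$. Thus $D$ measures a window in units of pointwise variables. If only some plans are feasible, $D$ remains an upper bound on the ratio.

### 2.3 Stiffness and Irreversibility

**Assumption 1.** The matrices $A$ and $Q$ are constant, $A$ is Hurwitz, $Q\succ0$, and $P_0\preceq\Sigma$, where $\Sigma$ is the stationary covariance.

Choose coordinates in which $\Sigma=I$. Then
$$
A=-S+\Omega,\qquad S=Q/2\succ0,\qquad \Omega'=-\Omega .
$$
Let $\lambda$ be the smallest eigenvalue of $S$. Call $1/\lambda$ the *relaxation time* and $\|S\|/\lambda$ the *stiffness*. The stationary entropy production rate (see, e.g., [8]) is
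$$
\sigma=\operatorname{tr}(\Omega'S^{-1}\Omega).
$$
It vanishes exactly when the stationary process is reversible. None of these quantities depends on the original coordinates.

**Definition 2.** For an integer $p\ge1$ and reals $\kappa\ge1$, $s\ge0$, the class $\mathcal C(p,\kappa,s)$ consists of all systems and windows, in any dimension, that satisfy Assumption 1 and have span at most $p$, stiffness at most $\kappa$, and $\sigma/\lambda\le s$. The supremum of $D$ over this class is $D^*(p,\kappa,s)$.

After a rescaling of time, every member of the class satisfies
$$
I\preceq S\preceq\kappa I,\qquad \sigma\le s. \tag{1}
$$
Conversely, (1) implies the last two conditions of Definition 2. All proofs use this normalization.

## 3. Main Results

### 3.1 Expression for the Window Gain

Write $P_X=\operatorname{Cov}(X_{T_i})$ and $P_{X|\mathcal V}=\operatorname{Cov}(X_{T_i}\mid\mathcal V)$. These two matrices are already computed in the procedure of [1]. The next result does not need Assumption 1.

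**Proposition 1.** $D=\operatorname{tr}(I-P_X^{-1}P_{X|\mathcal V})$.

*Proof.* Put $\xi=P_X^{-1/2}X_{T_i}$, $G=\operatorname{Cov}(\mathbb E[\xi|\mathcal V])$ and $H=\operatorname{Cov}(\mathbb E[\xi|\mathcal Z])$. The claimed value is $\operatorname{tr}G$, and $0\preceq G\preceq I$.

The histories $\mathcal V$ and $\mathcal Z$ are conditionally independent given $\xi$. Hence the orthogonal projection between their Gaussian spaces factors through the span of $\xi$, and their nonzero squared canonical correlations are the nonzero eigenvalues of $GH$. Gaussian mutual information equals $-\frac12\sum\log(1-\rho_j^2)$, summed over the canonical correlations $\rho_j$ [10]. Therefore
$$
\mathcal I(\mathcal V;\mathcal Z)=-\tfrac12\log\det(I-GH),\qquad
\max_v\mathcal I(v'X_{T_i};\mathcal Z)=-\tfrac12\log(1-h), \tag{2}
$$
where $h=\|H\|\in(0,1)$. Now $G^{1/2}HG^{1/2}\preceq hG$, and by convexity $-\log(1-hg)\le-g\log(1-h)$ for $g\in[0,1]$. This gives $D\le\operatorname{tr}G$.

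For the converse, the matrix $\operatorname{Cov}(X_t,\xi)$ is invertible for $t\in[0,\tau]$. The plan $C(t)=\epsilon\operatorname{Cov}(X_t,\xi)^{-1}$ has $\operatorname{Cov}(Z_t,\xi)=\epsilon I$, and the covariance operator of $\mathcal Z$ is $I+O(\epsilon^2)$. Thus $H=\epsilon^2\tau I+O(\epsilon^4)$, and the ratio tends to $\operatorname{tr}G$ as $\epsilon\to0$. ∎

In atmospheric sounding, a trace of this form is called the degrees of freedom for signal [11].

### 3.2 Reduction to a Lyapunov Equation

Consider matrices $G\in\mathbb R^{n\times n}$ and $K\in\mathbb R^{n\times p}$ with
$$
A'G+GA=-KK',\qquad 0\preceq G\preceq I. \tag{3}
$$
The equation in (3) can also be written
$$
\Omega G-G\Omega=KK'-(SG+GS). \tag{4}
$$
The next two lemmas adapt standard arguments from stochastic realization theory [12].

**Lemma 1.** For each member of $\mathcal C(p,\kappa,s)$ there is a solution of (3) with $D\le\operatorname{tr}G$. If $\delta=T_i-\tau>0$, then also, for every plan,
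$$
\mathcal I(\mathcal V;\mathcal Z)\le-\tfrac12\log\det\big(I-e^{A'\delta}Ge^{A\delta}\big). \tag{5}
$$

*Proof.* By the Markov property, $\mathcal I(\mathcal V;\mathcal Z)\le\mathcal I(\mathcal V;X_\tau)$. Let the rows of $M$ be a basis of the space spanned by the rows of the $M_V(t)$. Replacing $\mathcal V$ by $\{MX_t:t\ge T_i\}$ can only increase $\mathcal I(\mathcal V;X_\tau)$ and the trace in Proposition 1.

For a vector $Y$ of finitely many samples of the enlarged path, these two quantities are
$$
\tfrac12\log\frac{\det\operatorname{Cov}(Y)}{\det\operatorname{Cov}(Y|X_\tau)}
\qquad\text{and}\qquad
\dim Y-\operatorname{tr}\big[\operatorname{Cov}(Y)^{-1}\operatorname{Cov}(Y|X_{T_i})\big].
$$
The conditional covariances do not depend on $P_0$, so both quantities are nondecreasing in $P_0$. Martingale convergence extends this to the whole path. We may therefore take $P_0=I$.

The process is now stationary. Shift time so that $T_i=0$, and let $G=\operatorname{Cov}(\mathbb E[X_0|\mathcal V])$. For $h>0$,
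$$
\mathbb E[X_{-h}\mid X_t,\ t\ge0]=e^{A'h}X_0 . \tag{6}
$$
Taking $h=\delta$ gives (5).

Define $G_h$ like $G$, but using only the samples at $0,h,2h,\dots$. By (6) and stationarity, deleting the sample at $0$ changes $G_h$ into $e^{A'h}G_he^{Ah}$. Hence
$$
h^{-1}\big(G_h-e^{A'h}G_he^{Ah}\big)
$$
is positive semidefinite of rank at most $p$. Along $h=2^{-j}$ we have $G_h\to G$, so this matrix tends to $-(A'G+GA)$. Both properties pass to the limit, which proves (3). ∎

**Lemma 2.** Let $S\succ0$, and let (3) hold with a single column $K=k$ and with $\|G\|=1$. Choose a unit vector $v$ with $Gv=v$. Take $Q=2S$, $P_0=I$ and $V_t=v'X_t$. Then $\lim_{T_f\to\infty}D\ge\operatorname{tr}G$.

*Proof.* By (3), $(v'k)^2=2v'Sv>0$. Set
$$
\Pi=I-\frac{kv'}{v'k},\qquad F=\Pi A',\qquad P=I-G .
$$
The matrix $\Pi$ projects onto $v^\perp$, with $\Pi k=0$ and $\Pi P=P$. Multiplying $A'P+PA+2S=kk'$ by $\Pi$ on the left and $\Pi'$ on the right gives
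$$
FP+PF'+2\Pi S\Pi'=0 .
$$
On $v^\perp$ we have $\Pi S\Pi'\succ0$ and $P\succeq0$. So $F$ is Hurwitz on that subspace.

The time reversal $Y$ of $X$ is a stationary linear system with drift $A'$, driven by a white noise $\bar W$ of intensity $2S$. Run the observer
$$
\hat Y=\zeta+k\,\frac{v'Y}{v'k},\qquad \dot\zeta=F\hat Y
$$
across the reversed window, starting from $\zeta=0$. It uses only $\mathcal V$. Its error $e=Y-\hat Y=\Pi Y-\zeta$ lies in $v^\perp$ and satisfies $\dot e=Fe+\Pi\bar W$. The final error covariance therefore tends to $P$ as the window lengthens. This covariance dominates $P_{X|\mathcal V}$, so Proposition 1 gives the claim. ∎

Taking $p$ independent copies of a scalar example multiplies $D$ and $\sigma$ by $p$ and leaves the range of damping rates unchanged. All lower bounds below are obtained in this way.

### 3.3 Reversible Systems

For a finite measure $\nu$ on $[0,L]$, let
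$$
\mathcal E(\nu)=\iint\operatorname{sech}\frac{x-y}{2}\,d\nu(x)\,d\nu(y).
$$
Let $c(L)$ be the reciprocal of the infimum of $\mathcal E$ over probability measures.

**Proposition 2.** $D^*(p,\kappa,0)=p\,c(\log\kappa)$, and
$$
\frac{L}{2\pi}\le c(L)\le2+\frac L{2\pi}.
$$

*Proof.* Here $\Omega=0$. Take $S=\operatorname{diag}(e^{x_j})$ with $x_j\in[0,L]$ and $L=\log\kappa$. A solution of (3) is a sum of $p$ solutions of (3), one for each column of $K$. For a single column, after sign changes of the coordinates,
$$
G_{ij}=\frac{k_ik_j}{e^{x_i}+e^{x_j}}=\sqrt{w_iw_j}\,\operatorname{sech}\frac{x_i-x_j}{2},\qquad w_j=G_{jj}. \tag{7}
$$
If $G\neq0$, the Rayleigh quotient of the vector $(\sqrt{w_j})$ equals $\mathcal E(\nu)\operatorname{tr}G$, where $\nu=\sum_jw_j\delta_{x_j}/\operatorname{tr}G$. This quotient is at most one, so $\operatorname{tr}G\le c(L)$. Lemma 1 gives the upper bound on $D^*$.

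Conversely, let a probability vector $w$ minimize $\mathcal E$ on a finite grid, and discard its zero entries. The Lagrange condition says that $(\sqrt{w_j})$ is an eigenvector of (7) with eigenvalue $\mathcal E(w)$. By the Perron–Frobenius theorem, $\|G\|=\mathcal E(w)$. Apply Lemma 2 to $G/\|G\|$, whose trace is $1/\mathcal E(w)$. Refining the grid gives equality.

It remains to estimate $c(L)$. The kernel has integral $2\pi$ over $\mathbb R$, so the uniform distribution gives $c(L)\ge L/(2\pi)$.

For the upper estimate, take $\nu_0=dx/(2\pi)+(\delta_0+\delta_L)/2$. Its potential at $x\in[0,L]$ is
$$
\int\operatorname{sech}\frac{x-y}{2}\,d\nu_0(y)=1+\eta(x)+\eta(L-x),
$$
where $\eta(x)=\frac12\sin2\alpha-2\alpha/\pi$ and $\alpha=\arctan e^{-x/2}\in(0,\pi/4]$. We have $\eta(0)=0$ and $0\le\eta(x)\le\frac12\operatorname{sech}(x/2)$. Hence the potential is at least one, and
$$
\mathcal E(\nu_0)=1+\frac L{2\pi}+\frac1\pi\int_0^L\eta+\eta(L)\le2+\frac L{2\pi}.
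$$
The kernel is positive semidefinite, because every matrix (7) is a Gramian. The Cauchy–Schwarz inequality then gives $1\le\mathcal E(\nu)\mathcal E(\nu_0)$ for every probability measure $\nu$. ∎

### 3.4 Irreversible Systems

**Proposition 3.** For all $p$, $\kappa$ and $s$, with $\Phi=p(1+\log\kappa)+p^{2/3}s^{1/3}$,
$$
\Phi/12\le D^*(p,\kappa,s)\le12\,\Phi .
$$

*Proof.* Let $G$ solve (3), and put
$$
u(t)=e^{A't}K,\qquad g(a)=\int_a^\infty|u|^2dt=\operatorname{tr}\big(e^{A'a}Ge^{Aa}\big).
$$
The main step is the estimate
$$
g(a)\le2p\Big(2+\log\frac1a\Big)+5p^{2/3}s^{1/3},\qquad0<a\le1. \tag{8}
$$

*Step 1: consequences of $G\preceq I$.* Let $q=\operatorname{tr}(u'Su)$ and $r=|S^{-1/2}\Omega u|^2$. We have $\dot u=-Su-\Omega u$ and $\frac d{dt}|u|^2=-2q$. Since $\int_0^\infty uu'\,dt=G\preceq I$,
$$
\int_0^\infty r\,dt\le s,\qquad \frac1h\Big|\int_Ju\,dt\Big|^2\le p \tag{9}
$$
for every interval $J\subset[0,\infty)$ of length $h$. The second inequality holds because $(\int_Jy'u_j\,dt)^2\le h\,y'Gy\le h$ for each column $u_j$ and each unit vector $y$.

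*Step 2: a local estimate.* Fix an integer $m\ge1$. Cut $[a,1]$ at all points of the form $3^{-j}$ or $(j/m)^2$. This gives at most $m+\log(1/a)$ intervals. Each interval $J=[t_1,t_1+h]$ satisfies $h\le2t_1$ and $\sqrt{t_1+h}-\sqrt{t_1}\le1/m$. Hence $h^2/t_1\le(1+\sqrt3)^2/m^2$, and
$$
\frac{2h^2}{\pi^2t_1}\le\min\Big\{t_1,\frac2{m^2}\Big\}. \tag{10}
$$
Let $E$ be the spectral projection of $S$ for the eigenvalues at most $1/t_1$, and let $q_E=\operatorname{tr}(u'SEu)$. Then
$$
|(I-E)u|^2\le t_1(q-q_E),\qquad |E\dot u|^2\le\frac2{t_1}(q_E+r).
$$
Apply the Poincaré inequality $\int_J|f|^2\le h^{-1}|\int_Jf|^2+(h/\pi)^2\int_J|\dot f|^2$ to $f=Eu$. With (9) and (10), this gives
$$
\int_J|u|^2dt\le p+\int_Jtq\,dt+\frac2{m^2}\int_Jr\,dt .
$$

*Step 3: summation.* For $t\ge1$ we have $|u|^2\le tq$ directly. Integration by parts gives $\int_a^\infty tq\,dt=\frac12g(a)-\frac a2\dot g(a)$. Summing the local estimates and rearranging,
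$$
\frac d{da}\big(a\,g(a)\big)\le2p\Big(m+\log\frac1a\Big)+\frac{4s}{m^2}.
$$
Integrating from $0$ to $a$ yields
$$
g(a)\le2p\Big(m+1+\log\frac1a\Big)+\frac{4s}{m^2}.
$$
The choice $m=\lfloor(4s/p)^{1/3}\rfloor+1$ proves (8), since $3\cdot4^{1/3}<5$.

Because $q\le\kappa|u|^2$, we have $\operatorname{tr}G=g(0)\le e^{2\kappa a}g(a)$. Taking $a=1/(4\kappa)$ gives $\operatorname{tr}G\le12\Phi$. Lemma 1 gives the upper bound.

*Step 4: the lower bound.* For $1\le i,j\le n$ take
$$
S=I,\qquad\Omega_{ij}=\frac{2ij}{j^2-i^2}\ \ (i\ne j),\qquad k_i=\frac{\sqrt2\,i}{n},\qquad G=\operatorname{diag}\Big(\frac{i^2}{n^2}\Big). \tag{11}
$$
Equation (4) holds entry by entry, and $\|G\|=1$. Since $|\Omega_{ij}|\le n/|i-j|$, we have $\sigma\le\pi^2n^3/3$, and $\sigma=0$ if $n=1$. Also $\operatorname{tr}G\ge\max\{1,(n+1)/3\}$.

Choose $n=\max\{1,\lfloor\frac23(s/p)^{1/3}\rfloor\}$, so that $p\sigma\le s$. Lemma 2, applied to $p$ copies, gives
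$$
D^*(p,1,s)\ge\max\Big\{p,\ \tfrac29\,p^{2/3}s^{1/3}\Big\}. \tag{12}
$$
Together with Proposition 2, this yields $\Phi\le(1+2\pi+\frac92)D^*\le12D^*$. ∎

The supremum in Definition 1 was approached by weak sensing. The same estimates also determine the order of what arbitrarily strong sensing can achieve, and the stiffness then drops out.

**Corollary 1.** Let $\delta\ge1$. Let $\mathcal I^*$ be the supremum of $\mathcal I(\mathcal V;\mathcal Z)$ over all plans and all members of $\mathcal C(p,\kappa,s)$ with $\lambda(T_i-\tau)=\delta$. Then
$$
\frac1{11}\le\frac{\mathcal I^*}{e^{-2\delta}\,(p+p^{2/3}s^{1/3})}\le22 .
$$

*Proof.* Since $\|e^{At}\|\le e^{-t}$, the matrix $e^{A'\delta}Ge^{A\delta}$ has norm at most $e^{-2}$ and trace at most $e^{-2(\delta-1)}g(1)$. By (5) and (8),
$$
\mathcal I(\mathcal V;\mathcal Z)\le\frac{e^{-2(\delta-1)}}{2(1-e^{-2})}\big(4p+5p^{2/3}s^{1/3}\big).
$$
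This proves the upper bound.

For the lower bound, use the stationary examples behind (12) with $C=\gamma I$. As $\gamma\to\infty$, the filtering error at time $\tau$ tends to zero, so $H\to e^{A\delta}e^{A'\delta}=e^{-2\delta}I$. By (2), the limiting information is at least $\frac12e^{-2\delta}D$. Now apply (12). ∎

### 3.5 Sharp Constant in the Cube-Root Law

**Proposition 4.** For fixed $p$ and $\kappa$,
$$
\lim_{s\to\infty}\frac{D^*(p,\kappa,s)^3}{s}=\frac{\beta^2p^2}{3\pi^2},\qquad
\beta=\sqrt2-\frac{\sqrt2-1}{\sqrt\kappa}.
$$

*Proof.* See Appendix A.

For $\kappa=1$ we have $\beta=1$, and the family (11) is asymptotically optimal. Its matrix $\Omega$ has the form of a Calogero–Sutherland Lax matrix [13]. Its entropy production is the repulsion energy $\sum_{i\ne j}4g_ig_j/(g_i-g_j)^2$ of the eigenvalues $g_i$ of $G$. A large gain requires many of these eigenvalues to crowd into $[0,1]$, which is costly.

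**Remark 1.** The upper bounds on $\operatorname{tr}G$ use only (1) and (3). Propositions 2–4 are therefore also sharp bounds on $\operatorname{tr}G/\|G\|$ for Lyapunov equations, whether or not $A$ is normal.

An enclosure of the numerical range cannot give the cube root. For $S=I$, the budget $s$ allows $\|\Omega\|$ to be as large as $\sqrt{s/2}$. In (11), $\Omega$ is the entrywise product of $(1/(j-i))_{i\neq j}$ with a positive semidefinite matrix whose diagonal entries are at most $n$. Hilbert's inequality then gives $\|\Omega\|\le\pi n$, while $\operatorname{tr}G\ge n/3$. So any bound that uses only the enclosure implied by $s$ has order at least $\sqrt s$.

## 4. Numerical Examples

### 4.1 Forecasting an Advected Field Along a Moving Path

Consider a field on a circle with wavenumbers $|j|\le J$, damping rates $1+j^2$ and uniform wind $w$. It is driven by spatially homogeneous noise that excites every mode, and $P_0\preceq\Sigma$. The verification variable is the field at a point moving with constant velocity $v$. In the frame of that point the system is time-invariant, with
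$$
p=1,\qquad\kappa=1+J^2,\qquad\sigma=2(w-v)^2\sum_{j=1}^J\frac{j^2}{1+j^2}.
$$
If the point drifts with the wind, then $\sigma=0$. For $J=1000$ the state has 2001 components, yet Proposition 2 gives $D<4.2$ for every window length. A larger gain is possible only if the point moves relative to the wind.

### 4.2 Comparison with Target Tracking

In the tracking model of [1], the position path of one axis determines all three of its state components, so $D=3$. That model has degenerate noise and lies outside Assumption 1.

Table 1 evaluates the family (11), in which noise enters every component equally. By Lemma 2, the long-window gain is at least the listed trace. Eight states and an entropy production of about 427 per relaxation time are enough to exceed the gain of the tracking model.

**Table 1.** The family (11).

| $n$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $\operatorname{tr}G$ | 1.25 | 1.56 | 1.88 | 2.53 | 3.19 |
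| $\sigma$ | 3.56 | 16.2 | 43.8 | 168.5 | 427.1 |

## 5. Conclusions

This paper has determined, under Assumption 1, how many pointwise variables a verification window can be worth. The answer depends on neither the state dimension nor the window length. A scalar window with a large gain $D$ requires either stiffness exponential in $D$ or entropy production of order at least $D^3$ per relaxation time. Each mechanism suffices on its own in a suitable system, and the sharp leading constant has been found for each.

## Appendix A. Proof of Proposition 4

For $x\ge0$ define the nonincreasing function
$$
\psi(x)=\max\Big\{0,\ \max_{1/\kappa\le\theta\le1}(\theta-\theta^2x^2)\Big\}.
$$
It satisfies $\psi(0)=1$ and vanishes for $x\ge\sqrt\kappa$. On $[0,\sqrt\kappa]$ the inner maximum is nonnegative and is attained at
$$
\theta(x)=\min\big\{1,\ \max\{1/\kappa,\ 1/(2x^2)\}\big\}.
$$
Integrating over the three pieces separated by $1/\sqrt2$ and $\sqrt{\kappa/2}$ gives
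$$
\int_0^{\sqrt\kappa}\theta\,dx=\beta,\qquad
\int_0^{\sqrt\kappa}\theta^2x^2dx=\frac\beta3,\qquad
\int_0^\infty\psi\,dx=\frac{2\beta}3. \tag{A.1}
$$

### A.1 Upper Bound

The following lemma adapts the commutator argument of Putnam and Kato [14, 15] to allow a bounded negative part. A star denotes the conjugate transpose.

**Lemma 3.** Let $\Delta,\gamma,\rho>0$. Let $\Omega$ be skew-Hermitian, with the spectrum of $-\mathrm i\Omega$ in an interval of length $\Delta$. Let $G$ be Hermitian, with spectrum in an interval of length $\gamma$. If $\Omega G-G\Omega=KK^*-R$ and $R\preceq\rho I$, then
$$
\|K\|^2\le\frac1{2\pi}\big(\sqrt{\gamma\Delta}+\sqrt{8\rho}\big)^2 .
$$

*Proof.* Take a unit vector $v$ with $|K^*v|=\|K\|$, and let $f(t)=K^*e^{-\Omega t}v$. The function $v^*e^{\Omega t}Ge^{-\Omega t}v$ stays in an interval of length $\gamma$, and its derivative is at least $|f|^2-\rho$. Hence $\int_J|f|^2\le\gamma+\rho h$ on every interval $J$ of length $h$.

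For $b>0$, the weight $w(t)=\min\{1,4/(bt)^2\}$ has integral $8/b$, and its superlevel sets are intervals. Integrating the last inequality over the levels gives
$$
\int_{\mathbb R}w|f|^2dt\le\gamma+8\rho/b .
$$
The function $f_b(t)=f(t)\sin(bt/2)/(bt/2)$ satisfies $|f_b|^2\le w|f|^2$. Its Fourier transform is supported in an interval of length $\Delta+b$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|K\|^2=|f_b(0)|^2\le\frac{\Delta+b}{2\pi}\Big(\gamma+\frac{8\rho}b\Big).
$$
Take $b=\sqrt{8\rho\Delta/\gamma}$. ∎

Now let $G$ solve (3). Fix $0<\ell<1/\kappa$, and put $\Delta=\ell^{-2}$ and $y_a=(1-\ell)^a$ for $a=0,1,\dots$. We compress (4) twice, working over $\mathbb C$.

First, let $\mathcal F_a$ be the spectral subspace of $G$ for $(y_{a+1},y_a]$. Its projection commutes with $G$, so the compressions $\Omega_a,G_a,S_a,K_a$ to $\mathcal F_a$ satisfy (4).

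Second, split $\mathcal F_a$ into the spectral subspaces of $-\mathrm i\Omega_a$ for the intervals $[j\Delta,(j+1)\Delta)$, $j\in\mathbb Z$. Call these subspaces *cells*, and mark compression to a cell by a tilde. The projection onto a cell commutes with $\Omega_a$, so
$$
\tilde\Omega\tilde G-\tilde G\tilde\Omega=\tilde K\tilde K^*-R,
$$
where $R$ is the compression of $S_aG_a+G_aS_a$.

The spectra of $G_a$ and $\tilde G$ lie in $[(1-\ell)y_a,y_a]$. Hence $\|R\|\le2\kappa y_a$ and $\|R-2y_a\tilde S\|\le2\kappa\ell y_a$. Since $\tilde S\succeq I$, it follows that $R\succeq2y_a(1-\kappa\ell)\tilde S$.

A commutator has trace zero, so $\operatorname{tr}R=|\tilde K|^2\le p\|\tilde K\|^2$. Lemma 3, with $\gamma=\ell y_a$ and $\rho=2\kappa y_a$, therefore gives for every cell
$$
\operatorname{tr}\tilde S\le\chi\,\frac{p\ell\Delta}{4\pi},\qquad
\chi=\frac{(1+4\sqrt{\kappa\ell})^2}{1-\kappa\ell}. \tag{A.2}
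$$

In each cell choose an orthonormal basis of eigenvectors of $\Omega_a$. Together these vectors form an orthonormal basis of the range of $G$. For such a vector $v$, write
$$
v^*\Omega v=\mathrm i\omega_v,\qquad d_v=v^*Sv\in[1,\kappa].
$$
The Cauchy–Schwarz inequality gives $\omega_v^2\le d_v|S^{-1/2}\Omega v|^2$. Hence $\sum_v\omega_v^2/d_v\le\sigma\le s$. For any $\mu>0$, using $\theta=1/d_v$ in the definition of $\psi$,
$$
\operatorname{tr}G-\mu s\le\sum_a\sum_{v\in\mathcal F_a}\Big(y_a-\frac{\mu\omega_v^2}{d_v}\Big)
\le\sum_a\sum_{v\in\mathcal F_a}d_v\,y_a\,\psi\big(|\omega_v|\sqrt{\mu/y_a}\big).
$$

The sum of $d_v$ over a cell is $\operatorname{tr}\tilde S$. For $j\ge0$, the two cells with indices $j$ and $-j-1$ have $|\omega_v|\ge j\Delta$. By (A.2), the monotonicity of $\psi$, and (A.1),
$$
\operatorname{tr}G-\mu s\le\frac{\chi p\ell}{2\pi}\sum_{a\ge0}y_a\Big(\Delta+\frac{2\beta}3\sqrt{\frac{y_a}\mu}\Big)
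=\frac{\chi p\Delta}{2\pi}+\frac{c_\ell}{\sqrt\mu},
$$
where
$$
c_\ell=\frac{\chi p\beta}{3\pi}\cdot\frac{\ell}{1-(1-\ell)^{3/2}}\ \longrightarrow\ \frac{2p\beta}{9\pi}\qquad(\ell\to0).
$$
Minimizing over $\mu$ and applying Lemma 1,
$$
D^*(p,\kappa,s)\le\frac{\chi p\Delta}{2\pi}+\Big(\frac{27}4c_\ell^2\,s\Big)^{1/3}.
$$
Let $s\to\infty$ and then $\ell\to0$. This gives $\limsup (D^*)^3/s\le\beta^2p^2/(3\pi^2)$.

### A.2 Lower Bound

The construction generalizes (11). By (A.1), the relation
$$
d\Big(\pi\pm\frac\pi\beta\int_0^x\theta\Big)=\frac1{\theta(x)},\qquad0\le x\le\sqrt\kappa,
$$
defines a function $d:[0,2\pi]\to[1,\kappa]$ that is symmetric about $\pi$. Its Fourier coefficients $d_m$ are real, and $d_{-m}=d_m$.

Put $\omega(\varphi)=\int_\pi^\varphi d$. At the points displayed above, $\omega=\pm\pi x/\beta$. Changing variables and using (A.1),
$$
\frac1{2\pi}\int_0^{2\pi}\frac{\omega^2}{d}\,d\varphi=\frac1\pi\Big(\frac\pi\beta\Big)^3\frac\beta3=\frac{\pi^2}{3\beta^2}. \tag{A.3}
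$$
Integration by parts shows that the Fourier coefficients of $\omega$ are $z_m/\mathrm i$, where
$$
z_0=0,\qquad z_m=\frac{d_m-d_0}{m}\quad(m\ne0).
$$
In particular $z\in\ell^2(\mathbb Z)$.

For $1\le i,j\le n$ define
$$
\Gamma(\varphi)_{ij}=\frac{2ij}{i^2+j^2}\,e^{-\mathrm i(i-j)\varphi},\qquad
S[f]=\frac1{2\pi}\int_0^{2\pi}f(\varphi)\,\Gamma(\varphi)\,d\varphi .
$$
The Cauchy matrix $(1/(i^2+j^2))$ is positive semidefinite, so $\Gamma(\varphi)\succeq0$. Also $S[1]=I$. Hence $S=S[d]$ is real symmetric, with $I\preceq S\preceq\kappa I$. Integrating the positive semidefinite matrix
$$
\begin{pmatrix}d&1\\1&1/d\end{pmatrix}\otimes\Gamma
$$
and taking a Schur complement gives $S^{-1}\preceq S[1/d]\preceq I$.

Now set
$$
\Omega_{ij}=\frac{2ij\,(d_0-d_{i-j})}{j^2-i^2}\ \ (i\ne j),\qquad k_i=\frac{\sqrt{2d_0}\,i}{n},\qquad G=\operatorname{diag}\Big(\frac{i^2}{n^2}\Big),
$$
with $\Omega_{ii}=0$. The matrix $\Omega$ is skew-symmetric. Both sides of (4) have $(i,j)$ entry $2ij(d_0-d_{i-j})/n^2$. Moreover $\|G\|=1$ and $\operatorname{tr}G\ge n/3$.

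It remains to estimate $\sigma$. If $o_j$ denotes the $j$th column of $\Omega$, then
$$
\sigma\le\sum_{j=1}^no_j'\,S[1/d]\,o_j,\qquad
\frac{\Omega_{j+m,\,j}}{j}=\frac{2(j+m)}{2j+m}\,z_m .
$$
The factor multiplying $z_m$ lies in $(0,2)$. Hence $j^{-2}o_j'S[1/d]o_j\le4|z|^2$ for all $j$ and $n$.

Shift indices by $j$, extend vectors and matrices by zero to $\ell^2(\mathbb Z)$, and let $\min\{j,n-j\}\to\infty$. By dominated convergence, $o_j/j\to z$ in norm. The shifted matrices $S[1/d]$ have norm at most one and converge entrywise to the convolution operator with symbol $1/d$, so they converge weakly. Parseval's identity and (A.3) then give
$$
j^{-2}\,o_j'\,S[1/d]\,o_j\ \longrightarrow\ \frac{\pi^2}{3\beta^2}.
$$
By the uniform bound, the columns within $\sqrt n$ of either end contribute $o(n^3)$ to the sum. Thus
$$
\sigma\le(1+o(1))\,\frac{\pi^2n^3}{9\beta^2}.
$$

Fix $0<\epsilon<1$, and take $p$ copies with $n=\lfloor(1-\epsilon)(9\beta^2s/(\pi^2p))^{1/3}\rfloor$. For large $s$ the resulting system satisfies (1), and Lemma 2 gives $D^*\ge pn/3$. Letting $s\to\infty$ and then $\epsilon\to0$ gives $\liminf(D^*)^3/s\ge\beta^2p^2/(3\pi^2)$. ∎
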